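\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\usepackage[margin=3cm]{geometry}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{^{\top}}
\newcommand{\alg}{\texttt{ResidualTL}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
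\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{}{.5em}{\thmnote{#3.}#1}
\theoremstyle{named}
\newtheorem*{nameddef}{}

\title{Transfer Learning from the Residuals of Black-Box Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary transfer learning from a large pool of black-box classifiers, of which an unknown fraction $\delta$ is related to the target. Related means only that these classifiers and the target are linearly separable with margin $1/B$ in some common representation, which is arbitrary and never revealed. We prove that the usual approach, a weighted combination of the source predictions, can need $B^{\epsilon^{-1/4}}$ sources to reach error $\epsilon$, even if every source is related and labels are unlimited. Polynomials of any fixed degree in the predictions fail in the same way. We then give an algorithm that combines the \emph{residuals} of the sources instead. On average over the held-out class, it reaches error $\epsilon$ from $\scO(B^2/(\delta\epsilon))$ randomly drawn sources, which we show is optimal in all three parameters. Its number of target labels is logarithmic in $1/\delta$. Its running time is polynomial, and depends on neither the size of the pool nor any feature dimension. The guarantee extends to non-separable and imperfect sources.
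\end{abstract}

\section{Introduction}

By the time a recognition system meets a new category, classifiers for thousands of other categories are often available, while the new one comes with few labels. Hypothesis Transfer Learning (HTL)~\cite{ko13} asks how to exploit these classifiers when they can be called, but their training data and internals are out of reach. The standard answer~\cite{classemes,tommasi,koc} is to predict with the sign of
\begin{equation}\label{eq:linear}
\bw\tp\bx+\sum_{i=1}^n\beta_i h_i(\bx),
\end{equation}
where $h_1,\ldots,h_n$ are the source hypotheses. Kuzborskij, Orabona and Caputo~\cite{koc} chose the nonzero coefficients greedily. Holding out one class at a time, they found that examining $59$ random candidates per step works about as well as examining all of them. This suggests that transfer is possible at a cost independent of $n$.

Risk bounds for~\eqref{eq:linear} show a benefit from transfer when some combination of the sources already predicts the target well. They do not say when this happens. Suppose that the target and a small, unknown part of the pool are related in the sense customary in representation learning: they are all linear in a common feature map. Do the black boxes then help? How many must be inspected, and can the useful ones be exploited efficiently from few labels?

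The goal of this paper is to answer these questions for sources that output labels. Let $1/B$ be the margin in the hidden representation, $\delta$ the fraction of related sources, and $\epsilon$ the desired error. We prove three claims.
\begin{enumerate}[I.]
\item A simple algorithm, \alg, reaches error $\epsilon$ from $q=\scO(B^2/(\delta\epsilon))$ random sources and $\scO(B^4\epsilon^{-3}\log q)$ labels, in time polynomial in $q$. Nothing is assumed about the form of the representation or about the unrelated sources.
\item No algorithm can inspect fewer sources, up to a constant factor, and the logarithmic dependence of the number of labels on $1/\delta$ is necessary.
\item Predictors of the form~\eqref{eq:linear} can need exponentially more sources, however the coefficients are chosen. So can polynomial kernels of fixed degree, and boosted trees of fixed depth, applied to the source predictions.
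\end{enumerate}
The gap between I and III comes from one change. We put the sampled sources in a sequence, try to predict each from its predecessors on unlabeled data, and keep as a feature only the place where this attempt fails. The target predictor is a linear combination of these residuals.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} presents the algorithm, its derivation and its guarantees. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:related}

The theory of HTL bounds the target risk through the quality of a combination of source hypotheses~\cite{ko13,ko17,koc}. How to select from an enormous pool with few labels is raised as a question in~\cite{ko17}. In lifelong learning, new tasks are likewise expressed as linear combinations~\cite{bbv} or weighted majority votes~\cite{pu} of earlier predictors. If the sources expose their exact linear scores, linear algebra explains why this works. Our lower bound shows that it can fail when they expose labels. Karchmer and Malach~\cite{km} study approximation by linear combinations of random features under a prior over tasks, at constant accuracy. We show that when the features must be the classifiers of the other tasks, the exponent of $B$ has to grow with $1/\epsilon$.

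Representation learning~\cite{baxter,mpr,du,abb} does derive transfer from a shared feature map. In these works the learner receives labeled source data and searches a given class of representations, whose capacity enters the bounds. Here there is no such class and there are no source data.

The closest positive results concern online completion of sign matrices. Herbster, Pasteris and Pontil~\cite{hpp} predict the entries of a $q\times m$ matrix of margin $1/B$ with $\scO(B^2(q+m)\log(q+m))$ mistakes, and interpret this as competing with the best kernel. Liu \emph{et al.}~\cite{lmht} remove the logarithm, and regret bounds are given in~\cite{hks}. If the \emph{whole} pool is related, presenting the entries in random order turns these results into a target error of $\scO(B^2/q+B^2/m)$ from $m$ labels, which is fewer labels than we use. However, they bound a sum over all rows. They say nothing about a small unknown group of rows among arbitrary ones, which is the source selection problem.

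Our algorithm uses classical parts. The residuals are the pseudo-residuals of gradient boosting~\cite{friedman}, their arrangement resembles cascade-correlation~\cite{cascade}, and the updates are exponentiated gradient and Winnow~\cite{kw,winnow}. The analysis follows the perceptron argument~\cite{novikoff} and counts nearly orthogonal functions, as in the theory of statistical queries~\cite{bfjkmr}. Orthogonality of residuals along a sequence of learners is also used by Kearns, Roth and Ryu~\cite{krr}, whose learners share one label and pass on predictions. Our lower bound builds on the designs of~\cite{nw} and the polynomial arguments of~\cite{abfr,ns}.

\section{Transfer Learning from a Hidden Family}\label{sec:problem}

\head{Definitions.}
We write $[n]=\{1,\ldots,n\}$, $(z)_+=\max\{z,0\}$, and $\sign(z)=1$ if $z>0$ and $-1$ otherwise. Let $\sD$ be a distribution on an input space $\sX$. A \emph{pool} is any list of classifiers $h_1,\ldots,h_n:\sX\to\{-1,1\}$, and a \emph{family} is a nonempty set $G\subseteq[n]$. For $B\geq1$ we measure how related its members are by
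\[
R_B(G):=\inf_{\phi,\,(\bw_i)}\ \frac1{|G|}\sum_{i\in G}\E_{\bx\sim\sD}\big(1-h_i(\bx)\langle\bw_i,\phi(\bx)\rangle\big)_+ .
\]
The infimum is over \emph{all} measurable maps $\phi$ from $\sX$ to the unit ball of a separable Hilbert space, and all vectors with $\|\bw_i\|\leq B$. In particular, $R_B(G)=0$ if some representation separates every member of $G$ with margin $1/B$.

\head{Source Selection.}
We take as our learning model the protocol of the experiments in~\cite{tommasi,koc}.

\begin{nameddef}[Leave-One-Class-Out Transfer]
An index $t\in[n]$ is held out. The learner may evaluate the sources $h_i$, $i\neq t$. It receives $N$ unlabeled points from $\sD$ and $m$ labeled examples from a distribution $p_t$ on $\sX\times\{-1,1\}$, all independent. It outputs a classifier $\hat h_t$, whose error is $\err_t:=\Pr_{(\bx,y)\sim p_t}[\hat h_t(\bx)\neq y]$.
\end{nameddef}

The held-out hypothesis $h_t$ is the classifier that the pool would have contained for the target class. We allow it to be imperfect, and we allow the target inputs to be sampled differently. For a family $G$, let
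\[
\eta:=\frac1{|G|}\sum_{t\in G}\Pr_{p_t}[y\neq h_t(\bx)],
\]
and let $\kappa$ bound the density, with respect to $\sD$, of the input marginal of every $p_t$ with $t\in G$. For instance, class-balanced sampling of a class of mass $\pi\leq1/2$ gives $\kappa=1/(2\pi)$. We call $G$ \emph{realizable} if $R_B(G)=0$, $\eta=0$ and $\kappa=1$.

The learner does not know $G$. We want the error, averaged over $t\in G$, to be small for every large family with small $R_B(G)$. Some averaging is unavoidable: any single classifier can be added to a separable family as one more coordinate of $\phi$, which costs only a constant factor in $B$.

\section{Residual Algorithm for Source Selection}\label{sec:alg}

We use the hinge loss with a cap at $\Lambda:=2B+1$, and its negative slope:
\[
\ell(z):=(1-z)_++(z-\Lambda)_+,\qquad \sigma(z):=\ind[z<1]-\ind[z>\Lambda].
\]
The cap serves only to limit the effect of imperfect sources.

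\begin{nameddef}[Residuals]
Given ordered sources $h_1,\ldots,h_q$ and a strictly lower triangular matrix $\bA$, define for $i=1,\ldots,q$ in turn
\[
f_i(\bx):=\sum_{j<i}A_{ij}\,r_j(\bx),\qquad r_i(\bx):=h_i(\bx)\,\sigma\big(h_i(\bx)f_i(\bx)\big).
\]
The residual vector is $\br^{\bA}(\bx):=[r_1(\bx),\ldots,r_q(\bx)]\tp\in\{-1,0,1\}^q$.
\end{nameddef}

Fix a radius $W>0$. For a vector $\bc$ of any positive length, let $\omega(\bc)_j:=W\sinh(c_j)/\sum_l\cosh(c_l)$, so that $\|\omega(\bc)\|_1\leq W$. Algorithm~\ref{alg:main} learns $\bA$ from unlabeled data (Stage~I), and then a linear predictor on the residuals from the labels (Stage~II). It makes $q(N+m)$ calls to the sources and $\scO(q^2(N+m))$ further operations. A prediction takes $q$ calls and $\scO(q^2)$ operations.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} the pool; unlabeled $\bx'_1,\ldots,\bx'_N$; labeled $(\bx_1,y_1),\ldots,(\bx_m,y_m)$;
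\Statex \hspace{2.8em} hyperparameters $B\geq1$, $W>0$, $q\in[n-1]$, $\alpha\in(0,1)$.
\State Draw $q$ distinct available sources in uniformly random order; rename them $h_1,\ldots,h_q$
\State $\zeta\gets\sqrt{2\ln(2q)/N}$, \ $\bC\gets\boldsymbol0\in\R^{q\times q}$
\For{$\tau=1,\ldots,N$}\Comment{Stage I}
\State $(A^\tau_{ij})_{j<i}\gets\omega\big(\zeta\,(C_{ij})_{j<i}\big)$ for every $i\geq2$ \Comment{$\scO(q^2)$}
\State $\br\gets\br^{\bA^\tau}(\bx'_\tau)$, \ $\bC\gets\bC+\br\br\tp$ \Comment{$\scO(q^2)$}
\EndFor
\State $\bA\gets\bA^\tau$ for a uniformly random $\tau\in[N]$, \ $\bc\gets\boldsymbol0\in\R^q$
\For{$\tau=1,\ldots,m$}\Comment{Stage II}
\State $\bbeta^\tau\gets\omega(2\alpha\bc/W)$, \ $\bz\gets y_\tau\br^{\bA}(\bx_\tau)$ \Comment{$\scO(q^2)$}
\State \textbf{if} $\bz\tp\bbeta^\tau\leq0$ \textbf{then} $\bc\gets\bc+\bz$
\EndFor
\Statex \textbf{Output:} $\bx\mapsto\sign\big(\br^{\bA}(\bx)\tp\bbeta^\tau\big)$ for a uniformly random $\tau\in[m]$.
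\end{algorithmic}
\end{algorithm}

\head{Derivation of the Algorithm.}
Forward regression, on which~\cite{koc} is based, implicitly orthogonalizes each candidate against those already chosen. With the square loss, the resulting residuals span the same space as the predictions. With the hinge loss they leave that space.

To see why this helps, ignore the cap and the bound $W$, and suppose that each $f_i$ exactly minimizes the hinge risk for $h_i$, with $r_i$ the corresponding negative subgradient. Optimality makes $r_i$ orthogonal to all earlier residuals. Also, $r_i$ has the sign of $h_i$ wherever it is nonzero. If $h_i$ has margin $1/B$ under $\phi$, then $\|\E[r_i\phi]\|\geq\E|r_i|/B$. Bessel's inequality gives
\[
\sum_{i\in G}\frac{\E|r_i|}{B^2}\leq\sum_{i\in G:\,r_i\neq0}\frac{\|\E[r_i\phi]\|^2}{\E r_i^2}\leq\E\|\phi\|^2\leq1 .
\]
So the total error over the entire family is at most $B^2$. Unrelated sources do no harm, because they only add orthogonality relations. A held-out member of $G$ could have stood anywhere in the sequence, so it too is well predicted from the residuals. Finally, approximate pairwise orthogonality suffices for this argument. That is exactly what an $L1$ constraint on the weights provides, and the same constraint makes the number of labels logarithmic in $q$.

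\head{Theoretical Guarantees.}
Our main result is the following bound.\footnote{All proofs are in the appendix.} Expectations are over the samples and the random choices of the algorithm.

\begin{theorem}\label{thm:main}
For every pool and every family $G$, with $\delta:=|G|/n$, $R:=R_B(G)$ and $\Delta:=B^2/(\delta(q+1))$, \emph{\alg} satisfies
\[
\frac1{|G|}\sum_{t\in G}\E\,\err_t\leq\frac1{1-\alpha}\left[\kappa\Big(R+\sqrt{R\Delta}+\tfrac54\Delta+\xi\Big)+(2B+2)\eta+\frac{W^2\ln(2q)}{2\alpha m}\right],
\]
where $\xi:=\dfrac{B^2}{2W}+W\sqrt{\dfrac{2\ln(2q)}N}$.
\end{theorem}

When $\kappa=1$ and $\eta=0$, the bound can be brought arbitrarily close to $R$ in a large enough pool. Thus the error of the algorithm competes with the hinge risk of a learner who is told which sources are related and is given their best representation. The convergence in $q$ has a slow term and a fast term, and the slow one vanishes for separable families. In that case we can take $\alpha=1/2$ and make each of the four remaining terms in the bracket at most $\epsilon/8$.

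\begin{cor}\label{cor:main}
Let $\epsilon,\delta\in(0,1]$, $\alpha=1/2$, $W=4B^2/\epsilon$, and
\[
q=\left\lceil\frac{10B^2}{\delta\epsilon}\right\rceil<n,\qquad m\geq\frac{128B^4\ln(2q)}{\epsilon^3},\qquad N\geq\frac{2048B^4\ln(2q)}{\epsilon^4}.
\]
Then \emph{\alg} has average error at most $\epsilon$ on every realizable family with at least $\delta n$ members.
\end{cor}

The rule behind the number $59$ says that $\scO(1/\delta)$ random draws are likely to find one member of a good $\delta$-fraction. Corollary~\ref{cor:main} is its counterpart for a pool in which no single source, and no weighted vote, needs to be good.

Theorem~\ref{thm:main} rests on the following property of Stage~I, which holds for any order of the sources and for all families at once.

\begin{theorem}\label{thm:total}
Run Stage~I with $\zeta=\sqrt{2\ln(2q)/N}$ on any ordered list of at most $q+1$ sources, and let $f_i$ be the scores defined by its output $\bA$. For every family $G$ in the list, with $L:=|G|\,R_B(G)$,
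\[
\E\sum_{i\in G}\E_{\bx\sim\sD}\,\ell\big(h_i(\bx)f_i(\bx)\big)\leq L+B\sqrt L+\tfrac54B^2+|G|\,\xi .
\]
\end{theorem}

This has the shape of the perceptron mistake bound. The sum runs over tasks rather than examples, and the features $\phi$ are never observed.

\section{Lower Bounds}\label{sec:lower}

\subsection{Sources and Labels}

We first compare \alg{} with arbitrary learners. They may know $\sD$, $B$ and $\delta$, use unlimited time, and choose adaptively which sources to inspect.

\begin{theorem}\label{thm:opt}
Let $m,q\geq1$. For every learner, each of the following holds for arbitrarily large $n$.
\begin{enumerate}[(a)]
\item Let $B\geq2$ and let $1/\delta$ be an integer. Suppose that the learner calls at most $q$ distinct sources in order to train and to classify a test point. Then some pool has a realizable family of size $\delta n$ on which the average error is at least $\frac1{24}\min\{1,B^2/(\delta q)\}$.
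\item Even if the learner calls all sources, some pool has a realizable family, with $B=1$ and at least $4^{-m}n/2$ members, on which the average error is at least $1/5$.
\end{enumerate}
\end{theorem}

Together with Corollary~\ref{cor:main}, this shows that for small $\epsilon$ the number of sources needed is $\Theta(B^2/(\delta\epsilon))$. For fixed $B$ and small fixed $\epsilon$, the number of labels needed is $\Theta(\log(1/\delta))$ as $\delta\to0$.

\subsection{Combinations of Source Predictions}

One could hope that the residuals are only a device of the analysis, and that a good choice of coefficients in~\eqref{eq:linear} does equally well. This is false, even if products of sources are allowed.

\begin{theorem}\label{thm:votes}
For every integer $d\geq1$ there are $c,\epsilon_0>0$, with $c=1/4$ when $d=1$, such that the following holds for all $\epsilon\leq\epsilon_0$ and $B\geq\epsilon^{-14}$. There are a distribution $\sD$ on Boolean vectors and a pool of
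\[
n\geq B^{\,\epsilon^{-c}}
\]
sources with $R_B([n])=0$, such that for every $t\in[n]$ and every real polynomial $P$ of degree at most $d$,
\[
\Pr_{\bx\sim\sD}\Big[\sign P\big(\bx,(h_i(\bx))_{i\neq t}\big)\neq h_t(\bx)\Big]\geq\epsilon .
\]
\end{theorem}

The theorem concerns classification error and places no restriction on the size or the sparsity of the coefficients. With $d=1$ it applies to every method that fits~\eqref{eq:linear}, including greedy selection, $L1$ and $L2$ regularization, and boosting. Larger $d$ covers polynomial kernels of degree $d$ and weighted sums of decision trees of depth $d$.

For $B=\epsilon^{-14}$ the pool has at least $\exp(B^{c/14})$ members, and all of them together do not bring these methods below error $\epsilon$. On the same pool, \alg{} reaches error $\epsilon/2$ with a number of sources, labels and operations polynomial in $B$, hence polylogarithmic in $n$.

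\section{Conclusions}\label{sec:concl}

We determined how many black-box sources are needed for transfer when an unknown part of the pool shares a large-margin representation with the target. The optimal number is attained efficiently by a linear predictor on the residuals of randomly drawn sources. Linear and fixed-degree predictors on the sources themselves can need exponentially more.

Two questions remain. We do not claim that the factor $B^4/\epsilon^3$ in the number of labels is optimal; a learner given $\phi$ needs only $\scO(B^2/\epsilon)$. Also, our predictor calls all $q$ sampled sources at test time. We do not know whether $\mathrm{poly}(B/\epsilon)$ of them can be selected efficiently when $\delta$ is small.

\appendix
\section{Proofs}

Both stages of the algorithm use the standard exponentiated gradient inequality.

\begin{lemma}\label{lem:eg}
Let $\zeta>0$, $1\leq q'\leq q$, $\bz_1,\ldots,\bz_T\in[-1,1]^{q'}$, and $\bbeta_\tau=\omega(\zeta\sum_{u<\tau}\bz_u)$. Then
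\[
\sum_{\tau=1}^T\bbeta_\tau\tp\bz_\tau\geq W\left(\Big\|\sum_{\tau=1}^T\bz_\tau\Big\|_\infty-\frac{\ln(2q)}\zeta-\frac{\zeta T}2\right).
\]
\end{lemma}
\begin{proof}
Let $\Phi(\bc)=\zeta^{-1}\ln\sum_j(e^{\zeta c_j}+e^{-\zeta c_j})$. Apply Hoeffding's lemma to the variable that equals $\pm z_j$ with probability proportional to $e^{\pm\zeta c_j}$. This gives $\Phi(\bc+\bz)-\Phi(\bc)\leq\omega(\zeta\bc)\tp\bz/W+\zeta/2$. Sum over $\tau$, and use $\Phi(\boldsymbol0)\leq\ln(2q)/\zeta$ and $\Phi(\bc)\geq\|\bc\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Fix $\phi$ and $(\bw_i)_{i\in G}$ admissible in the definition of $R_B(G)$, and let $f_i^\star=\langle\bw_i,\phi\rangle$, so that $|f_i^\star|\leq B$. Write $\hat\E$ for the average over the rounds $\tau\in[N]$, where in round $\tau$ every function is evaluated at $\bx'_\tau$ with the matrix $\bA^\tau$. Let $a_i=h_ir_i=\sigma(h_if_i)$ and $\gamma_i=\max_{j<i}|\hat\E\,r_ir_j|$, with $\gamma_1=0$. Define
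\[
H=\sum_{i\in G}\hat\E\,\ell(h_if_i),\qquad \hat L=\sum_{i\in G}\hat\E(1-h_if^\star_i)_+,\qquad S=\sum_{i\in G}\hat\E\,r_if_i^\star,
\]
\[
\mu_\pm=\sum_{i\in G}\hat\E\,\ind[a_i=\pm1],\qquad \gamma=\sum_{i\in G}\gamma_i,\qquad \rho=W\sqrt{2\ln(2q)/N}.
\]

Checking the three values of $a_i$ shows that, pointwise,
\[
\ell(h_if_i)=\ind[a_i=1]-\Lambda\ind[a_i=-1]-r_if_i,\qquad
\ind[a_i=1]\leq(1-h_if_i^\star)_++r_if_i^\star+B\,\ind[a_i=-1].
\]
The second relation gives
\begin{equation}\label{eq:mu}
\mu_+\leq\hat L+S+B\mu_- .
\end{equation}
Lemma~\ref{lem:eg}, applied to row $i$ with the vectors $(r_ir_j)_{j<i}$, gives $\hat\E\,r_if_i\geq W\gamma_i-\rho$. This is also true for $i=1$. Combining it with the first relation, \eqref{eq:mu} and $\Lambda=2B+1$, we get
\begin{equation}\label{eq:H}
H\leq\hat L+S-(B+1)\mu_--W\gamma+|G|\rho .
\end{equation}

Next we bound $S$. Since $\|\phi\|\leq1$, the Cauchy--Schwarz inequality gives
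\[
S^2\leq\hat\E\Big\|\sum_{i\in G}r_i\bw_i\Big\|^2=\sum_{i,j\in G}\langle\bw_i,\bw_j\rangle\,\hat\E\,r_ir_j\leq B^2\big(\mu_++\mu_-+2|G|\gamma\big).
\]
By~\eqref{eq:mu}, $S^2\leq B^2(S+Y)$ with $Y=\hat L+(B+1)\mu_-+2|G|\gamma$. Hence $S\leq B^2+B\sqrt Y$. Substituting in~\eqref{eq:H} and splitting the square root,
\[
H\leq\hat L+B\sqrt{\hat L}+B^2+\Big[B\sqrt{(B+1)\mu_-}-(B+1)\mu_-\Big]+\Big[B\sqrt{2|G|\gamma}-W\gamma\Big]+|G|\rho .
\]
The first bracket is at most $B^2/4$ and the second is at most $|G|B^2/(2W)$.

The matrix $\bA^\tau$ is independent of $\bx'_\tau$, so $\E H$ is the left-hand side of the theorem. Also, $\E\hat L$ is the total hinge risk of the $f_i^\star$. Jensen's inequality, followed by the infimum over $\phi$ and $(\bw_i)$, gives the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the run with target $t$, let
\[
V_t=\min_{\|\bbeta\|_1\leq W}\E_{\bx\sim\sD}\,\ell\big(h_t(\bx)\,\bbeta\tp\br^{\bA}(\bx)\big).
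\]
We first show that
\begin{equation}\label{eq:V}
\frac1{|G|}\sum_{t\in G}\E V_t\leq R+\sqrt{R\Delta}+\tfrac54\Delta+\xi .
\end{equation}
Draw a uniformly random sequence $\pi_1,\ldots,\pi_{q+1}$ of distinct indices in $[n]$, and an independent uniform position $I\in[q+1]$. Then $t=\pi_I$ is uniform in $[n]$. Given $t$, the sequence with position $I$ deleted has the distribution of line~1 of the algorithm, and we use it for the real run.

Consider also a virtual run of Stage~I on the full sequence, with the same unlabeled points, the same $\zeta$ and the same output round. Let $H_i$ be the risk $\E_{\bx}\ell(h_{\pi_i}f_i)$ at position $i$ of the virtual run. Row $i$ of $\bA^\tau$ and the residual $r_i$ depend only on the first $i$ sources. So the two runs have the same residuals at all positions before $I$. Row $I$ of the virtual matrix, padded with zeros, is therefore a feasible $\bbeta$ for the real run, and $V_t\leq H_I$. The virtual run does not depend on $I$. With $G'=G\cap\{\pi_1,\ldots,\pi_{q+1}\}$, we obtain
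\[
\frac1n\sum_{t\in G}\E V_t\leq\E\big[\ind[\pi_I\in G]H_I\big]=\frac1{q+1}\,\E\sum_{i:\,\pi_i\in G'}H_i .
\]
Let $Q=\delta(q+1)$, so that $\E|G'|=Q$. Let $L'=|G'|R_B(G')$, with $L'=0$ if $G'$ is empty. Any representation for $G$ is one for $G'$, and each member of $G$ lies in $G'$ with probability $(q+1)/n$. Hence $\E L'\leq QR$. By Theorem~\ref{thm:total} and Jensen's inequality, the last expectation in the display is at most $QR+B\sqrt{QR}+\frac54B^2+Q\xi$. Dividing by $\delta$ proves~\eqref{eq:V}.

Now condition on Stage~I, and let $\bbeta$ attain $V_t$. For $y,h\in\{-1,1\}$ and $f\in\R$ we have $(1-yf)_+\leq\ell(hf)+(1+\Lambda)\ind[y\neq h]$. Therefore
\begin{equation}\label{eq:shift}
\E_{p_t}\big(1-y\,\bbeta\tp\br^{\bA}(\bx)\big)_+\leq\kappa V_t+(2B+2)\Pr_{p_t}[y\neq h_t(\bx)].
\end{equation}
Let $M$ be the number of updates in Stage~II and $\bc$ the final vector. Apply Lemma~\ref{lem:eg} with step $2\alpha/W$ to the rounds with an update. Its left-hand side is at most $0$, so
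\[
M-\sum_{\tau=1}^m\big(1-y_\tau\bbeta\tp\br^{\bA}(\bx_\tau)\big)_+\leq\bbeta\tp\bc\leq W\|\bc\|_\infty\leq\frac{W^2\ln(2q)}{2\alpha}+\alpha M .
\]
Every mistake causes an update, and $\bbeta^\tau$ is independent of $(\bx_\tau,y_\tau)$. So the expected error of the output is at most $\E M/m$. Solving for $M$ and using~\eqref{eq:shift} and~\eqref{eq:V} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
In both parts $\sD$ is uniform, and $p_t$ draws $\bx\sim\sD$ and sets $y=h_t(\bx)$.

(a) Let $v=\lfloor B^2\rfloor-1\geq B^2/2$, let $K=\max\{4q,v/\delta\}$, and let $n$ be any multiple of $K/\delta$. On a set $\sX$ of $9m$ points, draw independent uniform sign functions $g_1,\ldots,g_v$. The pool consists of $n/K$ copies of each $g_j$, completed by copies of the constant $1$, in uniformly random order. Let $G$ contain the $vn/K\leq\delta n$ copies of the $g_j$ and enough of the other sources to have size $\delta n$. The map $\phi=(1,g_1,\ldots,g_v)/\sqrt{v+1}$ shows that $R_B(G)=0$.

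Suppose that the target is a copy of $g_j$. We may generate the order of the other sources lazily: shuffle them in advance, and assign the next one whenever the learner calls a new index. The first $q$ of them include a copy of $g_j$ with probability at most $q(n/K-1)/(n-1)\leq1/4$. Independently, the test point $\bx$ is not among the labeled points with probability at least $8/9$. Both events are independent of the functions. If there is no such copy and $\bx$ is new, the prediction does not depend on $g_j(\bx)$. So the expected error is at least $\frac34\cdot\frac89\cdot\frac12=\frac13$.

These targets form a fraction $v/(\delta K)\geq\min\{1,B^2/(8\delta q)\}$ of $G$. The claimed bound thus holds on average over the random pool, and hence for some pool.

(b) Let $|\sX|=2m$ and draw all $n$ sources as independent uniform sign functions. The target is independent of the other sources, and at least half of $\sX$ is unlabeled. So the expected error, averaged over all targets, is at least $1/4$. The pool splits into $4^m$ families of identical functions, each realizable with $B=1$. With probability tending to $1$ as $n\to\infty$, each has at least $4^{-m}n/2$ members. For large $n$, some pool with this property has average error at least $1/5$, and so does one of its families.
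\end{proof}

To prove Theorem~\ref{thm:votes} we need two facts about polynomials. The first is from~\cite{abfr}, and the second adapts the sensitivity argument of~\cite{ns}.

\begin{lemma}\label{lem:parity}
Let $F$ be a real polynomial of degree at most $k\leq s/8-1$ on $\{0,1\}^{s^2}$. For uniform $\bz$, with $|\bz|=\sum_jz_j$, we have $\Pr[(-1)^{|\bz|}F(\bz)>0]\leq9/16$.
\end{lemma}
\begin{proof}
Let $E=\{\bz:(-1)^{|\bz|}F(\bz)\leq0\}$ and $e=\lfloor(s^2-k-1)/2\rfloor$, with $k$ an integer. If $|E|<\sum_{i\leq e}\binom{s^2}i$, some nonzero multilinear $Q$ of degree at most $e$ vanishes on $E$. Then $\sum_{\bz}(-1)^{|\bz|}F(\bz)Q(\bz)^2>0$, which is impossible because $FQ^2$ has degree less than $s^2$. So $\Pr[E]\geq\Pr[|\bz|\leq e]$. At most $k+1$ integers lie strictly between $e$ and $s^2-e$, and $|\bz|$ takes each value with probability at most $1/s$. By symmetry, $\Pr[E]\geq(1-(k+1)/s)/2\geq7/16$.
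\end{proof}

\begin{lemma}\label{lem:sens}
Let $K=16d^2\,11^d$. Let $P(\Theta)$ be a polynomial of degree at most $d$ in the indicator vector of a subset $\Theta$ of a finite set, with $|P(\Theta)|\leq M$ whenever $|\Theta|\leq K$. Then for all sets $\Theta$ and $U$ of size at most $K$,
\[
\sum_{\theta\in U}\big|P(\Theta)-P(\Theta\triangle\{\theta\})\big|\leq KM/4 .
\]
\end{lemma}
\begin{proof}
Let $K<|\Theta'|\leq2K$. The average of $P$ over the $j$-element subsets of $\Theta'$ is a polynomial in $j$ of degree at most $d$. It is bounded by $M$ at $j=0,K/d,2K/d,\ldots,K$. Lagrange interpolation at these nodes, evaluated at $j=|\Theta'|$, gives
\[
|P(\Theta')|\leq M\sum_{i=0}^d\frac{(2d)^d}{i!\,(d-i)!}=M\frac{(4d)^d}{d!}\leq11^dM .
\]
Split $U$ into two parts according to the sign of $P(\Theta)-P(\Theta\triangle\{\theta\})$. For one part, let $g(u)$ be the expected value of $P$ when the membership in $\Theta$ of each element of the part is flipped independently with probability $u$. Then $g$ has degree at most $d$, and $|g|\leq11^dM$ on $[0,1]$. The part contributes $|g'(0)|$ to the sum, and Markov's polynomial inequality gives $|g'(0)|\leq2d^2\,11^dM=KM/8$.
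\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:votes}]
Each source will test whether a vector of counts belongs to a short list given in the input. We show that a low-degree predictor that is correct for all lists can be turned into a low-degree polynomial for parity.

\emph{The pool.} The construction has integer parameters $s,J,k$, a set $\Omega\subseteq\{0,\ldots,s^2\}^J$, and a finite field $\F$ with $|\F|\geq Js^2\geq24$. Below, $J$ and $k$ depend only on $d$, and $s$ is sufficiently large. Let $\nu=\lfloor s^{4/5}\rfloor$, and fix distinct $e_1,\ldots,e_{Js^2}\in\F$.

A \emph{list} is a set $\Theta\subseteq\Omega$ with $|\Theta|\leq k$, and $T$ is the number of lists. An input $\bx$ consists of a uniform table $\bb\in\{0,1\}^{[Js^2]\times\F}$ and the indicator vector of an independent uniform list $\Theta$.

There is one source for each polynomial $a$ over $\F$ of degree at most $\nu$, so $n=|\F|^{\nu+1}$. Source $a$ reads the $Js^2$ cells $(j,a(e_j))$ of the table. Two distinct sources share at most $\nu$ cells. The source splits its cells into $J$ consecutive blocks of length $s^2$ and counts the ones in each, obtaining $\chi^a(\bb)\in\{0,\ldots,s^2\}^J$. Its output is
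\begin{equation}\label{eq:source}
h_a(\bx)=2\sum_{\theta\in\Omega}\ind[\theta\in\Theta]\,\ind[\chi^a(\bb)=\theta]-1 ,
\end{equation}
which is $1$ exactly when $\chi^a(\bb)\in\Theta$.

\emph{The margin.} The score $g_a(\bx)=1-2\prod_{\theta\in\Theta}\|\chi^a(\bb)-\theta\|_2^2$ satisfies $h_ag_a\geq1$. For fixed $\bx$, each count is linear in the indicator vector of the cells read by $a$, a vector of length at most $|\F|^2$. So $g_a(\bx)$ is a polynomial of degree at most $2k$ in this vector, with coefficients that depend only on $\bx$. The coefficient vector has $L1$ norm at most
\[
1+2\big(J(s^2|\F|+s^2)^2\big)^k\leq3(4|\F|^4)^k .
\]
The vector of monomials depends only on $a$. It has at most $(|\F|^2+1)^{2k}$ entries, all in $\{0,1\}$, so its Euclidean norm is at most $(2|\F|^2)^k$. The product of the two bounds is at most $|\F|^{7k}$. After rescaling, these vectors serve as $\phi(\bx)$ and $\bw_a$. Thus $R_B([n])=0$ whenever $|\F|^{7k}\leq B$.

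\emph{Restriction to the target.} Fix a target and a polynomial predictor of degree at most $d$. Fix the table outside the cells of the target. Let $\bz\in\{0,1\}^{Js^2}$ be the remaining bits, and $\chi$ their vector of counts. Every other source reads at most $\nu$ bits of $\bz$. By~\eqref{eq:source}, the predictor becomes a polynomial $P(\bz,\Theta)$ of degree at most $d\nu$ in $\bz$ and at most $d$ in the indicator vector of $\Theta$. This polynomial is defined for all $\Theta\subseteq\Omega$.

Call $\bz$ \emph{good} if $\chi\in\Omega$ and, for every list $\Theta$, we have $P(\bz,\Theta)>0$ exactly when $\chi\in\Theta$. Conditionally on the fixed bits, the error is at least
\begin{equation}\label{eq:good}
\big(\Pr[\chi\in\Omega]-\Pr[\bz\text{ is good}]\big)/T .
\end{equation}

\emph{The case $d=1$.} Take $J=1$, $k=3$ and $\Omega=\{\theta\in\mathbb Z:|\theta-s^2/2|\leq2s\}$. Then $|\Omega|\leq4s+1$, $T\leq12s^3$ for large $s$, and $\Pr[\chi\in\Omega]\geq15/16$ by Chebyshev's inequality. Write $P(\bz,\Theta)=-u(\bz)+\sum_{\theta\in\Theta}L_\theta(\bz)$, and let $\lambda=\lceil\log_2|\Omega|\rceil$.

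Fix a good $\bz$. Among the $L_\theta$ with $\theta\neq\chi$, let $u_1\geq u_2\geq\cdots\geq0$ be the positive parts and $v_1\geq v_2\geq\cdots\geq0$ the negative parts. The list of the (at most two) largest positive entries gives $u_1+u_2\leq u$. The list of $\chi$ and the (at most two) most negative entries gives $L_\chi>u+v_1+v_2$. By the binomial theorem,
\[
\sum_ju_j^\lambda\leq u_1^\lambda+(2^\lambda-1)u_2^\lambda\leq(u_1+u_2)^\lambda ,
\]
and the same holds for the $v_j$. Hence $\sum_{\theta\neq\chi}|L_\theta|^\lambda\leq u^\lambda+(v_1+v_2)^\lambda<L_\chi^\lambda$.

So $F=\sum_{\theta\in\Omega}(-1)^\theta L_\theta^\lambda$ satisfies $(-1)^{|\bz|}F(\bz)>0$ at every good $\bz$. Its degree is at most $\lambda\nu\leq s/8-1$ for large $s$. By Lemma~\ref{lem:parity} and~\eqref{eq:good}, the error is at least $(6/16)/(12s^3)=1/(32s^3)$. We take $s=\lfloor(32\epsilon)^{-1/3}\rfloor$, so that the error is at least $\epsilon$.

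\emph{The case $d\geq2$.} With $K$ from Lemma~\ref{lem:sens}, take $J=4K$, $k=K+1$ and $\Omega=\{0,\ldots,s^2\}^J$. Then $s^2<T\leq(|\Omega|+1)^k\leq s^{3Jk}$. Let $\lambda=\lceil\log_4T\rceil$. Omitting the argument $\bz$, define
\[
S=\sum_{|\Theta|\leq K}P(\Theta)^{2\lambda},\qquad Z_\theta=\sum_{|\Theta|\leq K}P(\Theta)^{2\lambda-1}\big(P(\Theta)-P(\Theta\triangle\{\theta\})\big)\quad(\theta\in\Omega).
\]
These have degree at most $2\lambda d\nu$ in $\bz$.

Fix a good $\bz$. Then $S>0$, because $P(\{\chi\})>0$. For $|\Theta|\leq K$, both $\Theta$ and $\Theta\triangle\{\chi\}$ are lists and exactly one contains $\chi$. So $P(\Theta)P(\Theta\triangle\{\chi\})\leq0$, and therefore $Z_\chi\geq S$.

On the other hand, apply Lemma~\ref{lem:sens} with $M=S^{1/(2\lambda)}$, and then H\"older's inequality. For every $U\subseteq\Omega$ with $|U|\leq K$,
\[
\sum_{\theta\in U}|Z_\theta|\leq\frac K4S^{1/(2\lambda)}\sum_{|\Theta|\leq K}|P(\Theta)|^{2\lambda-1}\leq\frac K4\,T^{1/(2\lambda)}S\leq\frac K2S .
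\]
Call $\theta$ \emph{heavy} if $|Z_\theta|>S/2$. The last bound shows that fewer than $K$ points are heavy. Call a direction $i\in[J]$ \emph{clean} if no heavy point differs from $\chi$ in coordinate $i$ alone. A heavy point spoils at most one direction, so at least $3/4$ of the $J=4K$ directions are clean.

Now fix $i$ and the bits of $\bz$ outside block $i$. This fixes all coordinates of $\chi$ except the $i$-th. Let $\theta(j)$ be $\chi$ with its $i$-th coordinate replaced by $j$, and let
\[
F=\sum_{j=0}^{s^2}(-1)^jZ_{\theta(j)}^{2\lambda}.
\]
This is a polynomial in the $s^2$ bits of block $i$. Since $\lambda=\scO(\log s)$ for fixed $d$, its degree is at most $4\lambda^2d\nu\leq s/8-1$ for large $s$. Suppose that $\bz$ is good and $i$ is clean. The term $j=\chi_i$ then has magnitude at least $S^{2\lambda}$, and the other terms have total magnitude at most $s^24^{-\lambda}S^{2\lambda}<S^{2\lambda}$. So $(-1)^{\chi_i}F>0$.

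Lemma~\ref{lem:parity} gives $\Pr[\bz\text{ is good and }i\text{ is clean}]\leq9/16$ for every $i$. Averaging over $i$, we get $\frac34\Pr[\bz\text{ is good}]\leq\frac9{16}$. By~\eqref{eq:good}, the error is at least $1/(4T)$. We take $s=\lfloor(4\epsilon)^{-1/(3Jk)}\rfloor$, so that the error is at least $\epsilon$.

\emph{The size of the pool.} In both cases $s\to\infty$ as $\epsilon\to0$. Let $|\F|$ be the largest power of two with $|\F|^{7k}\leq B$, so that $2|\F|>B^{1/(7k)}$. As $B\geq\epsilon^{-14}$, we have $B^{1/(7k)}\geq10s^2$ when $d=1$, and $B^{1/(7k)}\geq s^{6J}$ otherwise. Thus $|\F|\geq Js^2$, as the construction requires. Moreover $|\F|^2\geq B^{1/(7k)}$, so
\[
n=|\F|^{\nu+1}\geq B^{\,s^{4/5}/(14k)} .
\]
Since $4/15>1/4$, for small $\epsilon$ the exponent is at least $\epsilon^{-c}$, with $c=1/4$ when $d=1$ and $c=1/(4Jk)$ otherwise.
\end{proof}

\end{document}
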